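# One Lemma, Used Twice: A Short Proof of a Corrected Regret Bound for Delayed Multiplicative Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Menache, Shamir and Jain choose among $n$ cloud resource allocation policies by multiplicative weights, with payoffs in $[0,1]$ that are revealed $d$ jobs late. Their main theorem bounds the average regret over $J$ jobs by $9\sqrt{2d\log(n/\delta)/J}$ with probability $1-\delta$. We show that this statement is false as printed: with their update and their decreasing step sizes, the average regret can stay at $1/3$. We then prove the stated bound, for all $n\ge2$, $d\ge1$, $J$ and $\delta$, under either of two standard corrections. One keeps their step sizes and applies them to cumulative payoffs. The other keeps their update and uses a constant step size tuned to $J$. The proof consists of one elementary lemma, applied once to a random policy and once to the learner's random choices. It needs no auxiliary algorithm, stability lemma or quoted concentration inequality.

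## 1 Introduction

This paper gives a short, self-contained regret analysis of multiplicative weights with delayed feedback. The motivating problem is that of Menache, Shamir and Jain [10], in which each batch job is handed to one of $n$ policies for renting on-demand and spot instances. A policy can be scored on a job only after the relevant prices are known, and up to $d$ further jobs arrive in the meantime. Theorem 1 of [10] asserts that the average regret nevertheless vanishes at the rate $\sqrt{d\log(n/\delta)/J}$.

That theorem needs a correction before it can be proved. Its update multiplies each payoff by the step size in force when the payoff arrives. Since the step sizes decrease, early jobs permanently outweigh late ones. This is known to cause linear regret without delay [12], and Section 4 shows that it does so here. We therefore cannot prove the literal statement. We prove its full conclusion after changing either the update or the step size, and one argument covers both.

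The shortest earlier route to such a bound that we know is that of György and Joulani [7], specialized to full information. It rests on three separate results:

1. a regret bound for an imaginary learner that sees each payoff in advance;
2. a comparison between that learner's distribution and the real one;
3. a martingale inequality, to pass from mean payoffs to realized ones.

We replace all three by one lemma about a sum of real random variables. Its hypothesis is that each increment has mean zero under an exponential weighting that is slightly out of date. For a uniformly random policy, the weighting is out of date because of the delay. For the learner's own draws, it is out of date because it omits the current draw. The lemma is proved by an induction that uses only Jensen's inequality and $1-e^{-u}\le u$.

## 2 Background and Model

**Problem setup.** We work in the abstract model in which the theorem of [10] is stated. Fix integers $n\ge2$, $d\ge1$ and $J\ge1$. (For $n=1$ there is no regret, and for $d=0$ the step sizes of [10] are undefined.) Logarithms are natural.

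Job $j$ has a payoff function $g_j:\{1,\dots,n\}\to[0,1]$. The learner draws a policy $\pi_j$ from a distribution $\mathbf w_j$ and earns $g_j(\pi_j)$. The function $g_j$ may depend on earlier draws, but it is fixed before $\pi_j$ is drawn. It is revealed at the end of round $j+d$, and is called $f_{j+d}$ in [10]. We write
$$G_j=g_1+\dots+g_j,\qquad G_j=0\ \text{ for } j\le0 .$$

**Regret.** The regret after $J$ jobs is
$$\mathrm{Reg}_J=\max_\pi G_J(\pi)-\sum_{j=1}^J g_j(\pi_j).$$
The average regret defined in Section 3 of [10] is $\mathrm{Reg}_J/J$.

## 3 The Online Learning Algorithm

**Algorithm overview.** The distributions $\mathbf w_1,\dots,\mathbf w_{d+1}$ are uniform. For $j>d$, the algorithm of [10] uses the *incremental update*
$$w_{j+1,\pi}\ \propto\ w_{j,\pi}\exp\big(\eta_j\,g_{j-d}(\pi)\big)\tag{1}$$
with step sizes
$$\eta_j=\kappa\sqrt{\frac{\log n}{2d(j-d)}}.\tag{2}$$
Their theorem has $\kappa=1$ and their pseudocode has $\kappa=2$. We allow both.

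The *cumulative update* is
$$w_{j+1,\pi}\ \propto\ \exp\big(\eta_j\,G_{j-d}(\pi)\big).\tag{3}$$
For $j\ge d+2$, it amounts to raising $w_{j,\pi}$ in (1) to the power $\eta_j/\eta_{j-1}$. The two updates coincide when the step size is constant.

**Theoretical guarantees.** Case (a) below needs no knowledge of $J$ or $\delta$. Case (b) leaves the update of [10] untouched.

**Theorem 1.** *In the model of Section 2, suppose that the learner uses either*

*(a) the cumulative update (3) with the step sizes (2), where $1\le\kappa\le2$; or*

*(b) the incremental update (1) with the constant step size $\eta_j=\sqrt{\log n/(2dJ)}$.*

*Then for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\frac{\mathrm{Reg}_J}{J}\le 8\sqrt{\frac{2d\log(n/\delta)}{J}}.$$

The proof rests on the following lemma.

**Lemma 2.** *Let $H\ge0$ and $\beta_1\ge\dots\ge\beta_J>0$ be constants. Let $r_j\in[-1,1]$ and $h_j\in[0,H]$ be random variables, and put $R_j=r_1+\dots+r_j$. If*
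$$\mathbb E\big[r_j\,e^{\beta_j(R_j-h_j)}\big]=0\qquad(j=1,\dots,J),\tag{4}$$
*then $\mathbb E\,e^{\beta_J(R_J-C)}\le1$, where $C=\sum_{j=1}^J\min\{1,H\beta_j\}$.*

*Proof.* Put $c_j=\min\{1,H\beta_j\}$ and $x_j=\sum_{s\le j}(r_s-c_s)$, with $x_0=0$. We show by induction that $\mathbb E\,e^{\beta_jx_j}\le1$.

Write $\beta=\beta_j$. We have $\mathbb E\,e^{\beta x_{j-1}}\le1$: this is trivial for $j=1$, and otherwise follows from the induction hypothesis by Jensen's inequality for the concave map $u\mapsto u^{\beta/\beta_{j-1}}$. Next,
$$e^{\beta x_j}-e^{\beta x_{j-1}}\ \le\ \beta e^{\beta x_j}(r_j-c_j)\ \le\ \beta e^{\beta x_j}\,r_je^{-\beta h_j}.$$
The first step is $1-e^{-u}\le u$ with $u=\beta(r_j-c_j)$. The second holds because $r_j\le1$ and $0\le1-e^{-\beta h_j}\le c_j$. Since $x_j-R_j$ is a constant, the right side has mean zero by (4). ∎

*Proof of Theorem 1.* Put $a=\kappa\sqrt{\log n/(2d)}$, taking $\kappa=1$ in case (b). In both cases
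$$w_{j,\pi}\propto\exp\big(\beta_j\,G_{j-d-1}(\pi)\big)\qquad(j\ge1),$$
with the non-increasing rates $\beta_j=a/\sqrt{\max\{1,\,j-d-1\}}$ in case (a) and $\beta_j=a/\sqrt J$ in case (b). Let $\mu_j=\sum_\pi w_{j,\pi}\,g_j(\pi)$.

*A random policy.* Fix any run of the algorithm, and let $\pi$ be uniform on $\{1,\dots,n\}$. Take $H=d+1$ and
$$r_j=g_j(\pi)-\mu_j,\qquad h_j=G_j(\pi)-G_{j-d-1}(\pi).$$
Then $R_j-h_j=G_{j-d-1}(\pi)-\sum_{s\le j}\mu_s$. As a function of $\pi$, therefore, $e^{\beta_j(R_j-h_j)}$ is proportional to $w_{j,\pi}$, and (4) is just the definition of $\mu_j$. The lemma says that an average of $n$ positive terms is at most $1$, so each term is at most $n$. That is,
$$\max_\pi G_J(\pi)-\sum_{j=1}^J\mu_j\ \le\ \frac{\log n}{\beta_J}+\sum_{j=1}^J\min\{1,(d+1)\beta_j\}.\tag{5}$$

*The learner's draws.* Now let the run be random. Take $H=1$, all rates equal to $\lambda=\sqrt{\log(1/\delta)/J}$, and
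$$r_j=\mu_j-g_j(\pi_j),\qquad h_j=1-g_j(\pi_j).$$
Then $R_j-h_j=R_{j-1}+\mu_j-1$ is fixed before $\pi_j$ is drawn, while $r_j$ has conditional mean zero. So (4) holds, and $C\le J\lambda$. By the lemma and Markov's inequality, with probability at least $1-\delta$,
$$\sum_{j=1}^J\big(\mu_j-g_j(\pi_j)\big)\ \le\ J\lambda+\frac{\log(1/\delta)}{\lambda}=2\sqrt{J\log(1/\delta)}.\tag{6}$$

*Adding up.* In both cases $\beta_J\ge a/\sqrt J$. In the sum on the right of (5), the terms with $j\le d+1$ contribute at most $\min\{d+1,J\}\le\sqrt{2dJ}$. The others contribute at most $2d\sum_{s\le J}a/\sqrt s\le4da\sqrt J$. Put $S=\sqrt{2dJ\log(n/\delta)}$. Adding (5) and (6) gives
$$\begin{aligned}\mathrm{Reg}_J&\le\frac{\sqrt J\log n}{a}+4da\sqrt J+\sqrt{2dJ}+2\sqrt{J\log(1/\delta)}\\&\le\Big(\frac1\kappa+2\kappa+\frac1{\sqrt{\log2}}+\sqrt2\Big)S\ \le\ 8S,\end{aligned}$$
since $1/\kappa+2\kappa\le4.5$ for $1\le\kappa\le2$. ∎

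**Remark.** The display in Theorem 1 of [10] sums $f_j$ over $1\le j\le J$, whereas their definition of regret sums over $d<j\le J+d$. In the former reading, the terms with $j\le d$ belong to no job. Whatever payoffs in $[0,1]$ they are given, they add at most $\min\{d,J\}\le S$ to the regret. The remaining terms are covered by Theorem 1 after setting the payoffs of the last $d$ jobs to zero. The constant $9$ of [10] is thus valid in cases (a) and (b) under either reading.

## 4 Evaluation of the Printed Algorithm

We now show that a correction is necessary, by running (1) with decreasing step sizes on a synthetic sequence. This section plays no part in the proof of Theorem 1.

**Setup.** Let $n=2$ and $J=3m$. On each of the first $m$ jobs, policy 1 earns $1$ and policy 2 earns $0$. On each of the last $2m$ jobs, these payoffs are reversed.

**Proposition 3.** *Fix $d\ge1$ and $a>0$. On this sequence, the update (1) with $\eta_j=a/\sqrt{j-d}$ has $\mathrm{Reg}_J/J\ge1/3$ with probability tending to $1$ as $m\to\infty$.*

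*Proof.* Let $m>d$. Job $s$ enters the log-weights with coefficient $a/\sqrt s$. For $m<j\le3m$, the distribution $\mathbf w_j$ already reflects jobs $1,\dots,m-d$, so
$$\frac1a\log\frac{w_{j,1}}{w_{j,2}}\ \ge\ \sum_{s=1}^{m-d}\frac1{\sqrt s}-\sum_{s=m+1}^{3m}\frac1{\sqrt s}\ \ge\ 2\sqrt{m-d}-2-2(\sqrt3-1)\sqrt m .$$
Since $4-2\sqrt3>1/2$, the right side is at least $\sqrt m/2$ for large $m$. Hence, with probability at least $1-2m\,e^{-a\sqrt m/2}$, the learner picks policy 1 on all of the last $2m$ jobs. It then earns at most $m$, while policy 2 earns $2m$. ∎

For fixed $d$ and $\delta$, the bound asserted in [10] tends to zero as $J$ grows. Proposition 3 therefore refutes it for both $\kappa=1$ and $\kappa=2$. The other reading of the summation range changes the regret by at most $2d$, so it fails as well.

## 5 Related literature

The algorithm is a delayed form of Hedge [6], and the rate in Theorem 1 is not new. Weinberger and Ordentlich [16] obtain the optimal order of regret by running $d+1$ copies of an undelayed learner. Analyses of a single copy usually add a drift term to an undelayed regret bound [1, 8, 9, 13], an approach that continues in recent work [15]. Among these, [9] has sharper constants than ours for mean payoffs and a constant step size. Flaspohler et al. [5] instead reduce delay to optimistic online learning. The proof for [10] is deferred to a technical report [11], which we have not been able to consult.

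The closest analysis is that of György and Joulani [7], written for bandit feedback. They quote the bound for their look-ahead learner from a general theorem on follow-the-regularized-leader, and then bound the ratio of two normalized distributions. Our tangent at $x_j$, rather than at $x_{j-1}$, is a scalar counterpart of their look-ahead. The estimate $1-e^{-\beta h}\le\beta h$ also appears in their ratio bound. In our proof no second distribution is formed, no normalizing constant is estimated, and no regret bound is imported.

Other ingredients also have precedents. Keeping an average of exponentials below $1$, with Jensen's inequality absorbing the decrease of the step size, is the method of Chernov and Zhdanov [3] in the undelayed setting, where they combine it with Hoeffding's lemma. Condition (4) is a form of the Blackwell condition for potential-based forecasters [2, Chapter 2]. Inequality (6) is the Azuma–Hoeffding inequality with a weaker constant, and Rakhlin and Sridharan [14] study the general link between regret inequalities and martingale tails. Our contribution is the formulation of Lemma 2, in which one slack variable $h_j$ accounts for the delay, the second-order error and the sampling noise.

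The failure of (1) under decreasing step sizes was discovered, without delay, by Orabona and Pál [12]. To our recollection, the two-phase sequence of Section 4 is theirs; we only check that it applies to [10]. The update (3) is the usual dual averaging form, which Fang et al. [4] relate to a stabilized version of (1).

## 6 Conclusion

The regret bound of [10] fails for the printed combination of update and step sizes. It holds in full once the step size multiplies the cumulative payoff, or once the step size is held constant at the value tuned to the horizon. In both cases the bound follows from two applications of one short induction.

## References

[1] N. Cesa-Bianchi, C. Gentile, Y. Mansour, and A. Minora. Delay and cooperation in nonstochastic bandits. In *COLT*, 2016.

[2] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[3] A. Chernov and F. Zhdanov. Prediction with expert advice under discounted loss. arXiv:1005.1918, 2010.

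[4] H. Fang, N. J. A. Harvey, V. S. Portella, and M. P. Friedlander. Online mirror descent and dual averaging: keeping pace in the dynamic case. arXiv:2006.02585, 2020.

[5] G. Flaspohler, F. Orabona, J. Cohen, S. Mouatadid, M. Oprescu, P. Orenstein, and L. Mackey. Online learning with optimism and delay. arXiv:2106.06885, 2021.

[6] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.*, 55(1):119–139, 1997.

[7] A. György and P. Joulani. Adapting to delays and data in adversarial multi-armed bandits. arXiv:2010.06022, 2020.

[8] P. Joulani, A. György, and C. Szepesvári. Delay-tolerant online convex optimization: unified analysis and adaptive-gradient algorithms. In *AAAI*, 2016.

[9] A. Korotin, V. V'yugin, and E. Burnaev. Adaptive hedging under delayed feedback. arXiv:1902.10433, 2019.

[10] I. Menache, O. Shamir, and N. Jain. On-demand, spot, or both: dynamic resource allocation for executing batch jobs in the cloud. In *ICAC*, 2014.

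[11] I. Menache, O. Shamir, and N. Jain. Technical report version of [10]. Microsoft Research, May 2014.

[12] F. Orabona and D. Pál. Scale-free online learning. *Theoretical Computer Science*, 2018. arXiv:1601.01974.

[13] K. Quanrud and D. Khashabi. Online learning with adversarial delays. In *NIPS*, 2015.

[14] A. Rakhlin and K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. arXiv:1510.03925, 2015.

[15] A. Ryabchenko, I. Attias, and D. M. Roy. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634, 2026.

[16] M. J. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Trans. Inform. Theory*, 48(7), 2002.
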